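# Accelerated proximal envelopes: the trade-off between full gradients and coordinate steps

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study how many full gradients and partial derivatives are jointly needed to minimize a convex function of $n$ variables. The coordinate Lipschitz constants have mean $\overline L$, and a minimizer lies within distance $R$ of the starting point. We construct an accelerated envelope whose inner coordinate loop may have any length $m$, even much less than one pass. With $k$ gradients and $mk$ partial derivatives, its expected error is at most $64\,n\overline LR^2/(mk^2)$.

For equal coordinate constants, $m\le n$ and $k\le c\sqrt n$, we prove that no randomized method improves on the better of this bound and that of the fast gradient method by more than a factor $O(\ln 2k)$. If $k\le cm$, the factor is constant. For suitable oracle prices and accuracies, mixing the two oracles is $\Omega(n^{1/4}/\sqrt{\ln n})$ times cheaper, in the worst case, than any method that uses only one.

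**Keywords:** accelerated proximal method, Catalyst, coordinate descent, mixed oracles, lower bounds, SoftMax.

## 1 Introduction

The fast gradient method (FGM) [3] uses only full gradients, and accelerated coordinate descent (ACDM) [4, 5, 6] uses only partial derivatives. Accelerated proximal envelopes [7, 8, 9] lead to methods that use both. In the Catalyst CDM of Pasechnyuk, Anikin and Matyukhin [1] (see also [2]), an outer iteration consists of a run of coordinate descent and one full gradient. Its running time is analysed in the form

$$k\,(T_{out}+m\,T_{inn}),$$

where $T_{out}$ and $T_{inn}$ are the prices of a gradient and of a coordinate step. For $T_{inn}=O(s)$ and $T_{out}=O(sn)$, the result is $\widetilde O(sn\sqrt{\overline LR^2/\varepsilon})$, which is up to $\sqrt n$ times better than the estimate for FGM.

For every choice of the regularization parameter, the inner loop prescribed in [1] is longer than $n$. Consequently the estimate does not improve when $T_{out}\ll nT_{inn}$, as happens when the data matrix admits fast multiplication. We ask how short the inner loop can be, and what any method can achieve with the same two budgets.

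Put $S=\sum_iL_i=n\overline L$ and $\nu=S/\max_iL_i$, so that $\nu=n$ for equal constants. Let $L$ be the Lipschitz constant of the gradient. We show that, for $m\le\nu$ and $k\le c\sqrt\nu$, the optimal error with $k$ gradients and $mk$ partial derivatives is

$$\min\Big\{L,\ \frac Sm\Big\}\frac{R^2}{k^2}$$

up to a factor $O(\ln 2k)$. Thus $m$ coordinate steps per gradient lower the effective smoothness constant to $S/m$. Balancing the two loops gives the cost $\sqrt{T_{out}T_{inn}}\sqrt{SR^2/\varepsilon}$, which depends on the geometric mean of the prices. Up to its logarithm, the estimate of [1] is the endpoint $m=n$. To our knowledge, both the rate and the lower bound are new for $1\ll m\ll n$.

The closest upper bounds are of two kinds. Oracle complexity separation [11] also combines gradients with partial derivatives, but assigns them to different summands of the objective, whereas here both refer to one function. RECAPP [10] removes logarithms from Catalyst by passing an unbiased estimate to the momentum sequence. We borrow that idea, although our inner loop is in general too short to approximate a proximal point.

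As for lower bounds, Dorn et al. [12] obtained a randomized bound of order $n\min\{n,\sqrt{LR^2/\varepsilon}\}$ for exact function values, in a range of accuracies. Proposition 2.3 below is a counterpart for partial derivatives. We prove it in the form we need and do not claim it as a contribution. The idea that the smallest eigenvalue of a random matrix stays uncertain after many queries comes from [13]. We also use locally smoothed maxima of shifted linear forms [14, 15] and sums of independent hard instances, as in [16].

Section 2 gives the method, the lower bounds and the resulting complexity. Section 3 applies the method to SoftMax.

## 2 Theoretical guarantees

We minimize $f:\mathbb R^n\to\mathbb R$ from a point $x_0$. The class $\mathcal F$ is defined by three conditions:

1. $f$ is convex and differentiable, and has a minimizer $x_*$ with $\|x_0-x_*\|\le R$;
2. $|\nabla_if(x+ue_i)-\nabla_if(x)|\le L_i|u|$ for all $x,u,i$, where $L_i>0$;
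3. $\nabla f$ is $L$-Lipschitz.

Without loss of generality $\max_iL_i\le L\le S$ (see [4] for the second inequality). Unmarked norms are Euclidean, $f_*=f(x_*)$, and $c,C$ denote positive absolute constants.

A *full call* returns $f(x)$ and $\nabla f(x)$. A *partial call* returns one number $\nabla_if(x)$. Both are exact. A method may be randomized, and may choose its points, indices and order of calls adaptively and without restriction. Budgets must hold on every run.

Listing 1 is the envelope of [1, 9] with a different parameter $\lambda$. The new component is Listing 2. It stores its coordinate steps in slots, and each new step cancels the one held in a random slot. On average this pulls the point towards $\widetilde x$, as a proximal term would, while changing at most two coordinates.

**Listing 1. Accelerated envelope.** Input: $x_0$ and integers $k,m\ge1$.

- Set $\lambda=m/(32S)$, $A_0=0$, $v_0=x_0$.
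- For $l=0,\dots,k-1$:
  - set $a=\big(\lambda+\sqrt{\lambda^2+4\lambda A_l}\big)/2$ and $A_{l+1}=A_l+a$;
  - set $\widetilde x=(A_lv_l+ax_l)/A_{l+1}$;
  - obtain $(v_{l+1},g)$ from Listing 2 with input $\widetilde x$;
  - set $x_{l+1}=x_l-ag$.
- Return $v_k$.

For $t=1,\dots,m$ define

$$n_t=\lfloor t/2\rfloor+1,\quad w_t=\lceil t/2\rceil,\quad W_t=\sum_{j\le t}w_j=n_tw_t,\quad \theta_t=\frac1{2+6\ln(m/t)},$$

and put $W_0=0$, $\Theta=\sum_{t\le m}1/\theta_t$.

**Listing 2. Coordinate method with cancellation.** Input: $\widetilde x$. All draws are independent.

- Set $y_1=\widetilde x$ and $h_1=\dots=h_{n_m}=0$. Draw $\tau$ with $\Pr(\tau=t)=1/(\Theta\theta_t)$.
- For $t=1,\dots,m$:
  - draw $i$ with probability $L_i/S$, and $j$ uniformly from $\{1,\dots,n_t\}$;
  - set $h=-\theta_tL_i^{-1}\nabla_if(y_t)\,e_i$;
  - set $y_{t+1}=y_t-h_j+h$, and then replace $h_j$ by $h$.
- Return $v=y_{m+1}$ and $g=\Theta\theta_\tau w_\tau W_m^{-1}\nabla f(y_\tau)$.

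In expectation, this output satisfies the inequality of a gradient step on a $(32S/m)$-smooth function.

**Proposition 2.1.** *Under conditions 1 and 2, for every $x\in\mathbb R^n$,*

$$\mathbb Ef(v)\le f(x)+\langle\mathbb Eg,\widetilde x-x\rangle-\frac\lambda2\,\mathbb E\|g\|^2.\tag{1}$$

*Proof.* Write $|z|^2=\sum_iL_iz_i^2$. If $z$ and $z'$ each have at most one nonzero coordinate, convexity and condition 2 give

$$f(y+z+z')\le\tfrac12f(y+2z)+\tfrac12f(y+2z')\le f(y)+\langle\nabla f(y),z+z'\rangle+|z|^2+|z'|^2.$$

Let $g_t=\nabla f(y_t)$ and $\ell_t=f(y_t)+\langle g_t,\widetilde x-y_t\rangle$. Let $Q_t=\sum_j|h_j|^2$ at the start of step $t$. At that moment the slots with $j>n_t$ are empty and $\sum_jh_j=y_t-\widetilde x$. Averaging over the draws of step $t$, we get

$$\mathbb E_tf(y_{t+1})\le\Big(1-\frac1{n_t}\Big)f(y_t)+\frac{\ell_t+Q_t}{n_t}-\frac{\theta_t-\theta_t^2}{S}\|g_t\|^2,$$

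$$\mathbb E_tQ_{t+1}=\Big(1-\frac1{n_t}\Big)Q_t+\frac{\theta_t^2}{S}\|g_t\|^2.$$

Set $\alpha_t=3\ln(m/t)$, $\Phi_t=W_t\big(f(y_{t+1})+\alpha_tQ_{t+1}\big)$ and $\Phi_0=0$. Since $(1+\alpha_t)\theta_t=1/2$,

$$\mathbb E_t\Phi_t\le W_{t-1}f(y_t)+(w_t+\alpha_tW_{t-1})Q_t+w_t\ell_t-\frac{W_t\theta_t}{2S}\|g_t\|^2.$$

The first two terms on the right sum to at most $\Phi_{t-1}$. For $t=1$ they vanish, and for $t\ge2$ we have

$$w_t/W_{t-1}=1/\lfloor t/2\rfloor\le3/t\le\alpha_{t-1}-\alpha_t.$$

Summing over $t$ and using $\alpha_m=0$ gives

$$\mathbb Ef(v)\le\sum_t\frac{w_t}{W_m}\mathbb E\ell_t-\frac1{2SW_m}\sum_tW_t\theta_t\,\mathbb E\|g_t\|^2.\tag{2}$$

The trajectory is independent of $\tau$, and $w_t^2\le W_t$. Therefore

$$\mathbb Eg=\sum_t\frac{w_t}{W_m}\mathbb Eg_t,\qquad \mathbb E\|g\|^2\le\frac{\Theta}{W_m^2}\sum_tW_t\theta_t\,\mathbb E\|g_t\|^2.$$

By convexity, $\ell_t\le f(x)+\langle g_t,\widetilde x-x\rangle$. Hence (2) gives (1) with $W_m/(S\Theta)$ in place of $\lambda$. Finally, $W_m\ge m^2/4$ and $\Theta=2m+6\ln(m^m/m!)\le8m$, so $W_m/(S\Theta)\ge\lambda$. ∎

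**Theorem 2.2.** *Under conditions 1 and 2, for all $k,m\ge1$, Listing 1 makes $k$ full and $mk$ partial calls, and*

$$\mathbb Ef(v_k)-f_*\le\frac{64\,SR^2}{mk^2}.$$

*Proof.* Condition on the first $l$ iterations. Add (1) at $x=v_l$ and at $x=x_*$, with weights $A_l$ and $a$. We have $a^2=\lambda A_{l+1}$ and $A_l(\widetilde x-v_l)+a(\widetilde x-x_*)=a(x_l-x_*)$. It follows that

$$\mathbb E\Big[A_{l+1}(f(v_{l+1})-f_*)+\tfrac12\|x_{l+1}-x_*\|^2\Big]\le A_l(f(v_l)-f_*)+\tfrac12\|x_l-x_*\|^2.$$

The expected final error is thus at most $R^2/(2A_k)$. Since $\sqrt{A_{l+1}}-\sqrt{A_l}\ge\sqrt\lambda/2$, we have $A_k\ge\lambda k^2/4$. ∎

By Markov's inequality, the best of $\lceil\log_2(1/\delta)\rceil$ independent runs has error at most twice this bound with probability at least $1-\delta$.

We now turn to lower bounds, for which we take $x_0=0$. They are assembled from two building blocks: a quadratic one for large $m$ and a smoothed maximum for small $m$. In both propositions, $p>0$ is an absolute constant. The substitution $\varphi(x)\mapsto a\varphi(bx)$, with $a,b>0$, allows us to prove each of them for one convenient pair $\ell,\rho$.

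**Proposition 2.3.** *Let $q\ge1$ be an integer, $r=32q$ and $\ell,\rho>0$. There is a distribution of convex quadratics $\varphi$ on $\mathbb R^r$, each with an $\ell$-Lipschitz gradient and a minimizer of norm at most $\rho$, with the following property. Every method making at most $q$ full and $q^2$ partial calls has error at least $c\ell\rho^2/q^2$ with probability at least $p$.*

*Proof.* Let $d=16q$ and $D=d(d+1)/2$. Draw $X$ uniformly from the $D$-dimensional convex body of symmetric $d\times d$ matrices with $0\preceq X\preceq I$. Draw $b\sim\mathcal N(0,I_r)$ independently. Put

$$M=\operatorname{diag}(X,I-X),\qquad\varphi(x)=\tfrac12\langle Mx,x\rangle-\langle b,x\rangle,$$

so that $\ell=1$. Let $\sigma$ be the smallest eigenvalue of $M$.

*Before the calls.* The eigenvalues of $X$ have density proportional to $\prod_{i<j}|\lambda_i-\lambda_j|$ on $[0,1]^d$. Let $N_J$ count those in an interval $J\subset[0,1]$. Apply to each eigenvalue the piecewise linear map of $[0,1]$ onto $[0,1+t|J|]$ with slope $1+t$ on $J$ and slope 1 elsewhere.

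This map does not decrease the product, and its Jacobian is $(1+t)^{N_J}$. The integral of the product over $[0,a]^d$ is proportional to $a^D$. Hence $\mathbb E(1+t)^{N_J}\le(1+t|J|)^D$, and letting $t\downarrow0$ gives $\mathbb EN_J\le D|J|$.

The expected eigenvalue density of $M$ is therefore at most $2D$. For $0<s<1$ this yields

$$\Pr(\sigma<s/D)\le2s,\qquad\mathbb E\big[\|M^{-1}b\|^2\,\mathbf 1_{\sigma\ge s/D}\big]\le2D\int_{s/D}^\infty\frac{dt}{t^2}=\frac{2D^2}s.\tag{3}$$

By Markov's inequality, the event $E_s=\{\sigma\ge s/D,\ \|M^{-1}b\|\le D/s\}$ has probability at least $1-4s$.

*After the calls.* Give $b$ to the method. A partial call reveals one affine function of $X$. A full call reveals $r$ of them, and these also determine the value. The total is at most $33q^2\le D/2$.

Conditioning a uniform distribution on an affine function gives the uniform distribution on a section. By induction, given $b$, the random seed and the answers, $X$ is uniform on a section $\mathcal K$ of the body. Almost surely $\dim\mathcal K\ge D/2$.

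Fix $X_0\in\mathcal K$ and $0<t<1$. If $X\in\mathcal K$ has $\sigma\ge t$, then $X\succeq tX_0$ and $I-X\succeq t(I-X_0)$. Thus $X\in tX_0+(1-t)\mathcal K$. Comparing volumes at $t=s/D$ gives

$$\Pr(\sigma<s/D\mid b,\text{seed},\text{answers})\ge1-e^{-s/2}\ge s/4.\tag{4}$$

*The error.* Let $\widehat x$ be the output, $\Delta$ its error, and $s_0=10^{-4}$. We claim that $\Pr(\Delta\ge D)\ge s_0/16$, and may assume $\Pr(\Delta\ge D)\le1/4$.

On $E_{1/16}\cap\{\Delta<D\}$, strong convexity gives $\|\widehat x\|\le16D+\sqrt{32}\,D\le22D$. Hence $\Pr(\|\widehat x\|\le22D)\ge1/2$. By (4),

$$\Pr(\|\widehat x\|\le22D,\ \sigma<s_0/D)\ge s_0/8.$$

Let $u$ be a unit eigenvector for $\sigma$, chosen as a function of $X$. Then $\beta=\langle u,b\rangle$ is standard normal and independent of $X$. By (3), $\Pr(\sigma<s_0/D,\ |\beta|<1/32)\le s_0/16$. So, with probability at least $s_0/16$,

$$\Delta\ge\frac{(\beta-\sigma\langle u,\widehat x\rangle)^2}{2\sigma}\ge\frac{(1/32-22s_0)^2}{2s_0}D\ge D.$$

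This proves the claim. Now condition the distribution on $E_s$ with $s=s_0/128$. The probability of $\Delta\ge D$ remains at least $s_0/32$, we can take $\rho=D/s$, and $D=s^2\rho^2/D\ge c\rho^2/q^2$. ∎

For the second block, the error is governed by the *sum* of the coordinate constants.

**Proposition 2.4.** *Let $q\ge1$ be an integer and $\ell,\rho>0$. For some $r\le Cq$ depending only on $q$, there is a distribution of convex functions $\varphi$ on $\mathbb R^r$ with the following properties. Each has coordinate constants $\ell$, an $r\ell$-Lipschitz gradient and a minimizer of norm at most $\rho$. Every method making at most $2q$ calls of either kind has error at least $c\,r\ell\rho^2/(q^2\ln2q)$ with probability at least $p$.*

*Proof.* We may assume that all $T=2q$ calls are full. Let $N=100T$, and define $a\in(1,2)$ by $1-1/a=1/(2\ln(N+1))$. For $z=(z_0,\dots,z_N)$ put

$$\psi(z)=\max\Big\{\langle\pi,z\rangle-\tfrac12\|\pi\|_a^2:\ \pi\ge0,\ \textstyle\sum_j\pi_j=1\Big\}\ \ge\ \max_jz_j-\tfrac12.$$

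*The function.* The function $\frac12\|\cdot\|_a^2$ is $(a-1)$-strongly convex in $\|\cdot\|_a$. The conjugate of a closed $\mu$-strongly convex function is $1/\mu$-smooth in the dual norm. Both facts are in [17, Chapter 5]. Since $\|\pi\|_1^2\le e\|\pi\|_a^2$, the gradient of $\psi$ is Lipschitz from $\|\cdot\|_\infty$ to $\|\cdot\|_1$ with constant $\ell=2e\ln(N+1)$.

On the simplex, the $j$-th partial derivative of $\frac12\|\pi\|_a^2$ lies in $[0,1]$ and is positive when $\pi_j>0$. The optimality conditions therefore show that the maximizer $\pi=\nabla\psi(z)$ is supported on

$$\{j:\ z_j>\max_iz_i-1\}.\tag{5}$$

So $\psi(z)$ and $\nabla\psi(z)$ can be computed from any set of entries that includes those in (5).

Draw $u_1,\dots,u_N$ independently and uniformly from $\{\pm1\}^r$, and set

$$\varphi(x)=\psi\big(-2N,\ \langle u_1,x\rangle-1,\ \dots,\ \langle u_N,x\rangle-N\big).$$

This function has the stated smoothness. It is at least $-2N-\frac12$ everywhere, and by (5) equality holds if $\langle u_j,x\rangle=-2N$ for all $j$.

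The least singular value of an $r\times N$ random sign matrix is at least $\sqrt r-C(\sqrt N+t)$ with probability at least $1-2e^{-t^2}$ [18, Theorem 4.6.1]. Let $r$ be a sufficiently large constant multiple of $N$. With probability at least $0.99$, this singular value is at least $\sqrt r/2$. In that case $\varphi$ attains $-2N-\frac12$ at a point of squared norm at most $\rho^2=16N^3/r$. Any output $\widehat x$ with some $\langle u_j,\widehat x\rangle\ge0$ then has error at least

$$N=\frac{r\ell\rho^2}{32eN^2\ln(N+1)}.$$

It remains to show that such a $j$ exists with probability at least $0.22$. Conditioning on the singular value event then completes the proof.

*Revealing the vectors.* Fix the random seed. Initially every index $j$ is hidden and has an empty set $Y_j$ of excluded values. To answer a call at $x$, list the pairs $(j,u)$ with $j$ hidden and $u\in\{\pm1\}^r\setminus Y_j$, in nonincreasing order of the score $\langle u,x\rangle-j$. Test in this order whether $u_j=u$, skipping indices that are no longer hidden.

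- A successful test reveals $u_j$.
- A failed test adds $u$ to $Y_j$. If $|Y_j|$ reaches $2^r/4$, we also reveal $u_j$.
- If the first success of this call has score $z$, we stop before the first score that is at most $z-1$. We also stop if the list ends.

Afterwards no hidden index belongs to (5), so the revealed vectors determine the answer. Given the history, each hidden $u_j$ is uniform outside $Y_j$. Each test therefore succeeds with conditional probability between $2^{-r}$ and $\frac432^{-r}$.

For a given $u$, at most one $j$ has its score in $(z-1,z]$. So at most $2^r$ tests follow the first success of a call, and a call has at most $7/3$ successes on average. Over all calls, the expected number of tests is then at most $2^r\cdot7T/3$. Hence at most $28T/3$ vectors on average are revealed through failures, and fewer than $12T$ are revealed in total.

With probability at least $0.88$, some index $j$ is still hidden at the end. At least half of all sign vectors satisfy $\langle u,\widehat x\rangle\ge0$, and fewer than a quarter are excluded. Thus $\langle u_j,\widehat x\rangle\ge0$ with conditional probability at least $1/4$. ∎

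We now combine independent blocks. A full call serves all of them, whereas a partial call serves only one.

**Theorem 2.5.** *Let $k,m\ge1$ be integers with $m\le\nu$. Put $H=\min\{L,S/m\}$ and $\overline m=S/H\in[m,\nu]$. For every method making at most $k$ full and $mk$ partial calls, there is $f\in\mathcal F$ on which its error is, with probability at least $c$, at least*

$$\text{(a)}\quad c\,\frac{HR^2}{k^2}\quad\text{if }k\le c\,\overline m;\qquad\qquad\text{(b)}\quad c\,\frac{HR^2}{k^2\ln2k}\quad\text{if }k\le c\,\nu/\overline m.$$

*At least one case applies whenever $k\le c\sqrt\nu$.*

*Proof.* Let $q=\lceil256k/p\rceil$. We use

$$F(y^1,\dots,y^J)=\sum_{j=1}^J\varphi_j(y^j)$$

on $\mathbb R^d$, $d=Jr$, where the $\varphi_j$ are independent blocks with $\rho=R/\sqrt J$.

In case (a), take the blocks from Proposition 2.3, with $J=\lfloor\overline m/(2r)\rfloor$ and $\ell=H$. For small $c$ we have $J\ge1$ and $\overline m/4\le d\le\overline m/2$. Call a block *overloaded* if it receives more than $q^2$ partial calls. The number of overloaded blocks is at most $mk/q^2\le128Jk/q\le pJ/2$.

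In case (b), take the blocks from Proposition 2.4, with $J=\lceil\overline m\rceil$ and $\ell=S/(2d)$. Then $H/4\le r\ell\le H/2$, and $d\le\nu/2$ for small $c$. Call a block overloaded if it receives more than $q$ partial calls. There are at most $mk/q\le pJ/2$ such blocks.

In both cases $d\le\nu/2$, the coordinate constants of $F$ are at most $S/(2d)$, its gradient is $H$-Lipschitz, and it has a minimizer of norm at most $R$.

Consider a method for $F$ and fix $j$. We obtain a method for $\varphi_j$ by simulating the other blocks and stopping just before block $j$ becomes overloaded. So block $j$ has the error stated in its proposition with probability at least $p-\Pr(j\text{ is overloaded})$. The expected number of blocks with this error is at least $pJ/2$. Hence, with probability at least $p/4$, there are at least $pJ/4$ of them. Adding their errors gives (a) or (b) for $F$.

It remains to embed $F$ in $\mathcal F$. Form disjoint groups $G_1,G_2,\dots$ of coordinates greedily, closing $G_t$ as soon as $S_t=\sum_{i\in G_t}L_i$ reaches $S/(2d)$. Since $L_i\le S/\nu\le S/(2d)$, each $S_t$ is at most $S/d$. So $d$ groups can be formed. Put

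$$(Vx)_t=\sum_{i\in G_t}\sqrt{L_i/S_t}\;x_i\quad(t=1,\dots,d),\qquad f(x)=F(Vx).$$

We have $VV^\top=I$, so $f$ satisfies conditions 1 and 3. For $i\in G_t$, its $i$-th coordinate constant is at most $(L_i/S_t)\cdot S/(2d)\le L_i$, and $f$ does not depend on ungrouped coordinates. Each call to $f$ is simulated by at most one call of the same kind to $F$. The bounds therefore hold for the random function $f$, and by averaging for some fixed $f\in\mathcal F$. ∎

We can now attach prices to the calls. Let $T_*(\varepsilon)$ be the least total price that guarantees expected error at most $\varepsilon$ on $\mathcal F$.

**Corollary 2.5.1.** *Let $T_{out}=mT_{inn}$ for an integer $1\le m\le\nu$. With $H,\overline m$ as above, suppose that $K=\sqrt{HR^2/\varepsilon}\ge C$, and put*

$$T_0=T_{out}K=\min\Big\{T_{out}\sqrt L,\ \sqrt{T_{out}T_{inn}\,n\overline L}\Big\}\frac R{\sqrt\varepsilon}.$$

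*Then $T_*(\varepsilon)\le CT_0$. If $K\le\overline m$, then $T_*(\varepsilon)\ge cT_0$. If $K\le\nu/\overline m$, then $T_*(\varepsilon)\ge cT_0/\sqrt{\ln K}$.*

*Proof.* If $H=S/m$, run Listing 1 with $k=\lceil8K\rceil$. Otherwise run FGM, whose error is $O(LR^2/k^2)$ [3].

Conversely, a budget of $kT_{out}$ allows at most $k$ full and $mk$ partial calls. Apply Theorem 2.5 with $k=\lfloor c_1K\rfloor$ or $k=\lfloor c_1K/\sqrt{\ln K}\rfloor$, respectively. For a small absolute constant $c_1$, the expected error exceeds $\varepsilon$. ∎

**Corollary 2.5.2.** *Let $L_i=\overline L$ for all $i$, let $L=n\overline L$, and suppose that $\kappa=\overline LR^2/\varepsilon$ lies in $[C,n]$. To guarantee expected error $\varepsilon$ on $\mathcal F$:*

1. *a method using only full calls needs $\Omega(\sqrt{n\kappa/\ln n})$ of them;*
2. *a method using only partial calls needs $\Omega(n\sqrt\kappa)$ of them;*
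3. *at prices $T_{inn}=1$ and $T_{out}=\lceil\sqrt n\rceil$, both kinds of method therefore pay $\Omega(n\sqrt{\kappa/\ln n})$, while Listing 1 pays $O(n^{3/4}\sqrt\kappa)$.*

*Proof.* Apply Corollary 2.5.1 with $m=1$, $m=n$ and $m=\lceil\sqrt n\rceil$, respectively. ∎

Table 1 collects the estimates, with constants and the common factor $R/\sqrt\varepsilon$ omitted.

| Method | Full calls | Partial calls | Source |
|---|---|---|---|
| FGM | $\sqrt L$ | none | [3] |
| ACDM | none | $\sum_i\sqrt{L_i}$ | [5, 6] |
| Catalyst CDM | $\sqrt{\overline L}$ | $n\sqrt{\overline L}$, times a logarithm | [1] |
| Listing 1, any $m\ge1$ | $\sqrt{n\overline L/m}$ | $\sqrt{mn\overline L}$ | Theorem 2.2 |

*Table 1. Numbers of oracle calls.*

These results also apply at the prices $T_{out}=nT_{inn}$ used in [1]. For equal constants and $C\le\kappa\le n^2$, Corollary 2.5.1 shows that only the logarithm can be removed from the estimate of [1] in this oracle model, and Theorem 2.2 removes it for expected error. Under the assumptions of Corollary 2.5.2, the $\sqrt n$ advantage over FGM holds, up to logarithms, against every method that uses only full calls.

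## 3 A computational example

Consider the objective studied in [1],

$$f(x)=\gamma\ln\sum_j\exp\big([Ax]_j/\gamma\big)-\langle b,x\rangle.$$

Assume that $|A_{ji}|\le1$, that $A$ has no zero rows, and that each column has at most $s\le n$ nonzero entries. Assume also that condition 1 holds and $\gamma\varepsilon\le R^2$. We count operations in exact real arithmetic.

The Hessian is at most $\gamma^{-1}A^\top\operatorname{diag}(\pi)A$ for a probability vector $\pi$. We may therefore take $L_i=1/\gamma$ and $L=\max_j\|A_j\|^2/\gamma$, where the $A_j$ are the rows.

As in [1], we store the exponentials and their sum. A step of Listing 2 changes at most two coordinates, so it touches at most $2s$ exponentials. Each slot holds one index and one number, and sampling takes constant time after preprocessing. Hence $T_{inn}=O(s)$. An outer iteration also needs one product with $A$, one with $A^\top$, and a constant number of passes over the stored vectors.

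1. For a general sparse matrix, $T_{out}=O(sn)$. Taking $m=n$ gives expected error $\varepsilon$ in $O(snR/\sqrt{\gamma\varepsilon})$ operations.
2. Suppose that $A$ is also given as a product of two $n\times n$ matrices, each with at most $\sqrt s$ nonzero entries per row and column. Two steps of a sparse Markov chain are an example. Then $T_{out}=O(n\sqrt s)$ and $L\le s/\gamma$. Up to logarithms, the estimates for FGM and Catalyst CDM are both $snR/\sqrt{\gamma\varepsilon}$. With $m=\lceil n/\sqrt s\rceil$ and the columns of $A$ stored, Listing 1 takes

$$O\big(s^{3/4}\,nR/\sqrt{\gamma\varepsilon}\big)\ \text{operations.}$$

This section compares upper bounds only. Theorem 2.5 concerns oracle access to $\mathcal F$ and does not restrict methods that exploit an explicitly given matrix.

## 4 Conclusion

The inner loop of an accelerated coordinate envelope can be much shorter than one pass: $m$ steps with random cancellation act as a gradient step with smoothness constant $O(n\overline L/m)$. For $m\le\nu$ and $k\le c\sqrt\nu$, the better of this method and FGM is optimal among all randomized methods, up to a factor $O(\ln2k)$ in the error. For $m\le\nu$ and $k\le c\,\overline m$, it is optimal up to a constant.

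We have not determined whether the logarithm in Theorem 2.5(b) is needed. The theorem also leaves open the range $k>c\max\{\overline m,\nu/\overline m\}$ and, for unequal coordinate constants, the range $\nu<m\le n$.
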